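# A short proof of the semicontinuity of approximate solution mappings for parametric generalized weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Zeng (2017) proved that the approximate solution mapping of a parametric generalized weak vector equilibrium problem is lower semicontinuous under cone-concavity, cone-subconvexlikeness, uniform continuity and a Slater-type condition on every scalarization. We give a short direct proof of this theorem, consisting of one separation and one convex combination. The proof needs only a one-sided continuity condition in the parameter in place of uniform continuity. It also shows that arbitrarily near each approximate solution there is a single point which solves all nearby approximate problems. A short proof of their upper semicontinuity theorem, for a compact feasible set and lower semicontinuous data, is included.

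**Keywords:** Weak vector equilibrium problems, approximate solutions, lower semicontinuity, upper semicontinuity, Slater condition.

**2010 MSC:** 49K40, 90C31, 91B50.

## 1. Introduction

A basic stability question for a vector equilibrium problem is whether each solution can be approximated by solutions of the perturbed problems, that is, whether the solution mapping is lower semicontinuous. For exact weak solutions, Gong [3] answered it by linear scalarization under a strict monotonicity assumption. Han and Gong [4] treated strong solutions without monotonicity, working with cone-concave and uniformly continuous set-valued mappings.

For approximate solutions, Li and Li [8] obtained continuity results for scalar problems and passed to vector problems by scalarization. Further results were given by Han and Huang [5] for generalized problems, and by Anh, Duoc and Tam [1] for primal and dual vector problems. Wang, Li and Zeng [13] considered weak problems with set-valued data. Their main result, [13, Theorem 3.8], gives lower semicontinuity jointly in the parameter and the tolerance, with no monotonicity or compactness. Its proof establishes lower semicontinuity three times: for an auxiliary mapping of the tolerance, by a lemma of Tanino [11]; for each scalarized solution mapping, by contradiction; and for the union of these mappings, by a result of Berge [2].

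The purpose of this paper is to prove that theorem in full without these intermediate statements. Given an approximate solution, we choose one separating functional and move the solution slightly toward a point that satisfies the corresponding scalar inequality with a positive margin. By concavity the new point also has a positive margin, and this margin absorbs every small perturbation.

Both ingredients are classical. The separation step is the usual scalarization of subconvexlike mappings; see [9], [12, Lemma 3.2] and [13, Lemma 3.6]. Moving toward a Slater point is the standard argument for convex inequality systems; see Hogan [7]. Han and Huang [6, Theorem 3.2] used it for approximate fixed points, where they also keep the new point fixed while the parameter varies. Our contribution is to show that these two steps alone prove the theorem of [13], under a weaker continuity assumption and with a stronger conclusion.

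Section 2 fixes the notation. Section 3 proves the lower semicontinuity theorem, and Section 4 proves the upper semicontinuity theorem of [13].

## 2. Preliminaries and notations

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $E\subseteq X$ a nonempty set and $\Lambda$ a topological space. Let $C\subseteq Y$ be a convex cone with $0_Y\in C$ and $\operatorname{int}C\ne\emptyset$, and fix $c_0\in\operatorname{int}C$. With $Y^*$ the topological dual of $Y$, put

$$C^*=\{f\in Y^*: f(c)\ge0,\ \forall c\in C\},\qquad B^*_{c_0}=\{f\in C^*: f(c_0)=1\}.$$

Recall that $C+\operatorname{int}C\subseteq\operatorname{int}C$, and that every nonzero $f\in C^*$ is positive on $\operatorname{int}C$.

Let $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$, and write

$$G(x,\mu)=\bigcup_{y\in E}F(x,y,\mu).$$

For $(\mu,t)\in\Lambda\times R_+$ and $f\in B^*_{c_0}$, the sets of approximate solutions and of $f$-approximate solutions considered in [13] are

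$$S(\mu,t)=\{x\in E:[G(x,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset\},$$

$$S_f(\mu,t)=\{x\in E:f(z)+t\ge0,\ \forall z\in G(x,\mu)\}.$$

**Definition 2.1.** A set-valued mapping $T$ between topological spaces is *lower semicontinuous* (l.s.c.) at $p_0$ if every open set that meets $T(p_0)$ meets $T(p)$ for all $p$ near $p_0$. It is *upper semicontinuous* (u.s.c.) at $p_0$ if every open set that contains $T(p_0)$ contains $T(p)$ for all $p$ near $p_0$.

**Definition 2.2** ([4, 9]). Let $T:E\to2^Y\setminus\{\emptyset\}$.

(i) For convex $E$, the mapping $T$ is *$C$-concave* if, for all $x_0,x_1\in E$ and $\lambda\in(0,1)$,
$$T((1-\lambda)x_0+\lambda x_1)\subseteq(1-\lambda)T(x_0)+\lambda T(x_1)+C.$$

(ii) The mapping $T$ is *$C$-subconvexlike* if there is $\theta\in\operatorname{int}C$ such that, for all $\lambda\in(0,1)$ and $\varepsilon>0$,
$$\varepsilon\theta+(1-\lambda)T(E)+\lambda T(E)\subseteq T(E)+C.$$

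**Definition 2.3** ([4]). A set-valued mapping $T$ with values in $Y$ is *uniformly continuous* on a subset $D$ of a topological vector space if, for each neighborhood $V$ of $0_Y$, there is a neighborhood $O$ of the origin such that $T(p)\subseteq T(q)+V$ whenever $p,q\in D$ and $p-q\in O$.

The only result we quote is the Hahn–Banach separation theorem.

**Lemma 2.4** ([10, Theorem 3.4(a)]). *If $K\subseteq Y$ is nonempty, open and convex, and $p\in Y\setminus K$, then there is $f\in Y^*$ with $f(v)>f(p)$ for all $v\in K$.*

## 3. Lower semicontinuity

We begin with the separation step, which is standard and is proved here in full.

**Lemma 3.1.** *If $x_0\in S(\mu_0,t_0)$ and $F(x_0,\cdot,\mu_0)$ is $C$-subconvexlike, then $x_0\in S_f(\mu_0,t_0)$ for some $f\in B^*_{c_0}$.*

*Proof.* Put $A=G(x_0,\mu_0)$. The nonempty open set $K=A+\operatorname{int}C$ is convex. Indeed, a proper convex combination of two of its points has the form $a+k$ with $a\in(1-\lambda)A+\lambda A$ and $k\in\operatorname{int}C$, and for small $\varepsilon>0$,

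$$a+k=(a+\varepsilon\theta)+(k-\varepsilon\theta)\in A+C+\operatorname{int}C\subseteq K.$$

Since $x_0\in S(\mu_0,t_0)$, we have $-t_0c_0\notin K$. Lemma 2.4 gives a nonzero $f\in Y^*$ with

$$f(a)+f(k)+t_0f(c_0)>0,\qquad\forall a\in A,\ \forall k\in\operatorname{int}C.$$

Taking $k=c_0+nc$ with $c\in C$ and letting $n\to\infty$ shows that $f\in C^*$. Hence $f(c_0)>0$, and we rescale so that $f(c_0)=1$. Taking $k=c_0/n$ now gives $f(a)+t_0\ge0$ for all $a\in A$. □

**Theorem 3.2.** *Let $(\mu_0,t_0)\in\Lambda\times R_+$, and assume that:*

(i) *$E$ is convex, and $F(\cdot,y,\mu_0)$ is $C$-concave for each $y\in E$;*

(ii) *for each $f\in B^*_{c_0}$, there is $t_1\in[0,t_0)$ with $S_f(\mu_0,t_1)\ne\emptyset$;*

(iii) *$F(x,\cdot,\mu_0)$ is $C$-subconvexlike for each $x\in E$;*

(iv) *for each $x\in E$ and $\varepsilon>0$, we have $G(x,\mu)\subseteq G(x,\mu_0)-\varepsilon c_0+C$ for all $\mu$ near $\mu_0$.*

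*Then every neighborhood $W$ of a point $x_0\in S(\mu_0,t_0)$ contains a point that belongs to $S(\mu,t)$ for all $(\mu,t)$ near $(\mu_0,t_0)$. In particular, $S$ is l.s.c. at $(\mu_0,t_0)$.*

*Proof.* By (iii) and Lemma 3.1, choose $f\in B^*_{c_0}$ with $x_0\in S_f(\mu_0,t_0)$. By (ii), choose $t_1<t_0$ and $x_1\in S_f(\mu_0,t_1)$. Take $\lambda\in(0,1)$ so small that $x=(1-\lambda)x_0+\lambda x_1$ lies in $W$, and put $\varepsilon=\lambda(t_0-t_1)/2$.

By (iv) and then (i), for all $\mu$ near $\mu_0$,

$$G(x,\mu)\subseteq(1-\lambda)G(x_0,\mu_0)+\lambda G(x_1,\mu_0)-\varepsilon c_0+C.$$

Applying $f$, we obtain

$$f(z)\ge-(1-\lambda)t_0-\lambda t_1-\varepsilon=-t_0+\varepsilon,\qquad\forall z\in G(x,\mu).\tag{3.1}$$

If also $t>t_0-\varepsilon$, then $f$ is positive on $G(x,\mu)+tc_0$. Since $f\le0$ on $-C$, it follows that $x\in S(\mu,t)$. □

The main theorem of [13] is a special case. As in that paper, write $H^f_{\mu_0}(t)=S_f(\mu_0,t)$ and $\operatorname{dom}H^f_{\mu_0}=\{t\in R_+:S_f(\mu_0,t)\ne\emptyset\}$.

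**Corollary 3.3** ([13, Theorem 3.8]). *Let $\Lambda$ be a subset of a topological vector space, and let conditions* (i) *and* (iii) *of Theorem 3.2 hold. Assume that $t_0\in\operatorname{int}(\operatorname{dom}H^f_{\mu_0})$ for every $f\in B^*_{c_0}$, and that $F$ is uniformly continuous on $E\times E\times N(\mu_0)$ for some neighborhood $N(\mu_0)$ of $\mu_0$. Then $S$ is l.s.c. at $(\mu_0,t_0)$.*

*Proof.* The assumption on $t_0$ gives (ii). The set $V=C-\varepsilon c_0$ is a neighborhood of $0_Y$. So, for $\mu$ near $\mu_0$, uniform continuity gives $F(x,y,\mu)\subseteq F(x,y,\mu_0)+V$ for all $x,y\in E$. The union over $y$ gives (iv). □

*Remark 3.4.* The interior in Corollary 3.3 is taken in $R$, as in [13], where the proof selects a tolerance below $t_0$. It cannot be taken relative to $R_+$. For $C=R_+$, $c_0=1$, $E=\Lambda=[-1,1]$ and $F(x,y,\mu)=\{\mu x\}$, we have $\operatorname{dom}H^f_0=R_+$ and $S(0,0)=E$, but $S(\mu,0)=[0,1]$ for $\mu>0$.

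*Remark 3.5.* The argument above needs none of the following parts of [13]: the convexity and lower semicontinuity of $H^f_{\mu_0}$ (Lemmas 3.1 and 3.3), the lemmas of Tanino and Berge, and the neighborhood estimates (3.3)–(3.13) in the proof of Theorem 3.4. The reason is that $x$ is chosen once, with an explicit margin, and neither $x$ nor $y$ is moved afterwards. For the same reason, no norm and no continuity in $x$ or $y$ are required.

Theorem 3.4 of [13] is also recovered. If $f$ and $x_0\in S_f(\mu_0,t_0)$ are given in advance, then (3.1) shows that $x\in S_f(\mu,t)$ for all $(\mu,t)$ near $(\mu_0,t_0)$. Thus $S_f$ is l.s.c. at $(\mu_0,t_0)$ under (i), (iv), and (ii) for that $f$ alone.

The first example below is covered by Theorem 3.2 but not by Corollary 3.3. The second shows that (ii) is needed for every $f$, and that (iii) cannot be omitted.

**Example 3.6.** Let $X=Y=E=\Lambda=R$, $C=R_+$, $c_0=1$, $\mu_0=0$, $t_0>0$ and

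$$F(x,y,\mu)=\{y^2-x^2+\mu x\}.$$

Then $G(x,\mu)=[\mu x-x^2,\infty)$, and conditions (i), (iii) and (iv) are immediate. Condition (ii) holds because $0\in S_f(0,0)$. Hence $S$ is l.s.c. at $(0,t_0)$, although $F$ is not uniformly continuous on any set $E\times E\times N(0)$.

**Example 3.7.** Let $Y=R^2$, $C=R^2_+$, $c_0=(1,1)$ and $t_0=1$. Then $B^*_{c_0}$ consists of the pairs $f=(p,q)$ with $p,q\ge0$ and $p+q=1$.

(a) Let $E=[-1,1]$ and $F(x,y,\mu)=\{(x,0)\}-c_0$. Conditions (i), (iii) and (iv) hold. Since $1\in S_f(\mu_0,1-p)$, condition (ii) holds for every $f$ except $(0,1)$. However, $S(\mu_0,1)=E$ and $S(\mu_0,t)=[1-t,1]$ for $0\le t<1$. So $S$ is not l.s.c. at $(\mu_0,1)$.

(b) Let $E=[-1,1]^2$ and $F((u,v),y,\mu)=\{(u,v),(v,-u)\}-c_0$. Conditions (i) and (iv) hold. At $(u,v)=(p-q,1)$ we have

$$f(u,v)=f(v,-u)=p^2+q^2\ge\tfrac12,$$

so (ii) holds with $t_1=\frac12$. The point $(0,-1)$ belongs to $S(\mu_0,1)$. But if $v<0$, then one of $(u,v)$ and $(v,-u)$ lies in $-C$, so $(u,v)\notin S(\mu_0,t)$ for every $t<1$. Again $S$ is not l.s.c. at $(\mu_0,1)$.

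## 4. Upper semicontinuity

The second theorem of [13] follows from the usual closed graph argument; compare [2].

**Theorem 4.1** ([13, Theorem 4.1]). *If $E$ is compact and $F(\cdot,y,\cdot)$ is l.s.c. on $E\times\Lambda$ for each $y\in E$, then $S$ is u.s.c. at every $(\mu_0,t_0)\in\Lambda\times R_+$.*

*Proof.* We have $z+tc_0\in-\operatorname{int}C$ if and only if $z+sc_0\in-\operatorname{int}C$ for some $s>t$. Therefore the set $\Omega=\{(x,\mu,t)\in E\times\Lambda\times R_+:x\notin S(\mu,t)\}$ can be written as

$$\Omega=\bigcup_{y\in E,\ s>0}\{(x,\mu):F(x,y,\mu)\cap(-sc_0-\operatorname{int}C)\ne\emptyset\}\times[0,s).$$

By the lower semicontinuity of $F(\cdot,y,\cdot)$, this set is open in $E\times\Lambda\times R_+$.

Let $W\supseteq S(\mu_0,t_0)$ be open. Then $E\setminus W$ is compact and $(E\setminus W)\times\{(\mu_0,t_0)\}\subseteq\Omega$. Covering this set by finitely many open product sets contained in $\Omega$, we find a neighborhood $N$ of $(\mu_0,t_0)$ with $(E\setminus W)\times N\subseteq\Omega$. This says that $S(\mu,t)\subseteq W$ for all $(\mu,t)\in N$. □

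*Remark 4.2.* No sequences are used, so $\Lambda$ need not be first countable. When the hypotheses of Theorems 3.2 and 4.1 hold together, $S$ is continuous at $(\mu_0,t_0)$.
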